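# A Topological Criterion for Set Chasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in a metric space is given closed sets one at a time, must move into each, and pays for the distance traveled. Friedman and Linial asked which geometric properties of a family of sets allow the player to be competitive, and sought a framework that would include the $k$-server problem. We give a sufficient condition, valid in every doubling metric space, that concerns only the topology of the off-line problem. The starting points from which a request sequence can be served at cost $c$ must be locally contractible, with linear control of diameters, among those from which it can be served at cost $O(c)$. This is needed only near points around which that set occupies sufficiently many scales.

In $\mathbf R^d$ the condition holds for convex bodies, for the $k$-server problem, and for unions of boundedly many well-separated convex sets. We also deduce that a translation-invariant family of compact sets in a finite-dimensional normed space, which contains the points and is closed under intersections and neighborhoods, is chaseable if and only if its members are connected. Our competitive ratios are very large, and the condition is not necessary in general.

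## 1. Introduction

Let $(S,\rho)$ be a metric space. A *request* is a 1-Lipschitz function $g\colon S\to[0,\infty)$. Given a sequence of requests $\sigma=(g_1,\dots,g_T)$, the *cost* of a path $p_0,\dots,p_T$ in $S$ is
$$\sum_{t=1}^T\big(\rho(p_{t-1},p_t)+g_t(p_t)\big).$$
A family of requests is *chaseable* with ratio $C$ if a deterministic on-line strategy, which is given $p_0$ and chooses $p_t$ after seeing $g_t$, always pays at most $C$ times the cost of any path from $p_0$. We treat a nonempty closed set $F$ as the request $\rho(\cdot,F)$. Insisting that the player enter $F$ changes costs by a factor of at most 5, since he can make a round trip to $F$.

Friedman and Linial [9] proved that convex sets in the plane are chaseable. Their stated aim was broader. They wanted geometric properties that guarantee chaseability, and a simple geometric framework that would account for the $k$-server problem. They asked specifically about convex sets in general metric spaces and unions of $n$ of them (Question 1.2 of [9]), and about sufficient conditions for families of functions (Question 4.8).

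Their three main examples have since been settled, by methods special to each. Convex sets in $\mathbf R^d$ are chaseable [5], with ratio $\Theta(d)$ [2], [7], [17]. The $k$-server problem has ratio at most $2k-1$ [12]; see [3] for later developments. Sets of at most $n$ points, the layered graph traversal problem, are chaseable [8]. On the negative side, unions of two intervals are not chaseable [6], and neither are balls in some doubling spaces [16]. We know of no earlier geometric condition that covers both convex bodies and $k$ servers. In this paper we give one that covers all three examples in $\mathbf R^d$.

We first show that two natural conditions, both raised in [9], are insufficient: a Helly property, and metric convexity. A set is *convex* if, with $x$ and $y$, it contains every $z$ such that $\rho(x,z)+\rho(z,y)=\rho(x,y)$.

Fix $n$. For $1\le j\le n$ choose a smooth $\beta_j\colon[0,n]\to[1/n,1]$ that equals 1 for $|x-j|\le2$ and $1/n$ for $|x-j|\ge3$. Let $\Gamma_0=[0,n]\times\{0\}$, and let $\Gamma_j$ be the graph of $\varepsilon_j\beta_j$. Here the $1/\varepsilon_j$ are integers, growing so fast that the arcs are disjoint and nearly horizontal. When the player is on $\Gamma_0$ with abscissa within 1 of $j$, request the pair $\Gamma_j,\Gamma_0$ a total of $1/\varepsilon_j$ times. The player pays at least 1, whether or not he leaves the strip $|x-j|\le2$. An off-line player with a fixed, uniformly random abscissa pays at most $14/n$ on average. This can be repeated indefinitely. Placing the $n$th construction at height $n$ gives a family of pairwise disjoint arcs, hence of Helly number 2, that is not chaseable.

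Now extend the slopes of these arcs to a small smooth function $a$ on the plane, and use the Riemannian metric $dx^2+(dy-a\,dx)^2$. A curve has length $|\Delta x|$ only if it follows $y'=a(x,y)$, so every arc is convex. Thus convex sets fail to be chaseable in planes arbitrarily close to the Euclidean one in the bi-Lipschitz sense.

In this example the cheap starting points lie on two sides of an expensive barrier. Our condition excludes such barriers and their higher-dimensional analogues. Let
$$\Omega(\sigma,c)=\{x\in S:\ \text{some path starting at $x$ has cost at most $c$ on }\sigma\}.$$
Write $B(y,r)$ for a closed ball. From now on $S$ is *doubling* with constant $D$: each ball is covered by $D$ balls of half the radius. Put $N=2D^5$.

**Definition 1.1.** Let $K\ge1$, and let $b\ge0$ be an integer. A family of requests is *$(K,b)$-tame* if the following holds for every sequence $\sigma$ from the family, every $y\in S$, and all $c,r>0$. Suppose that $\Omega(\sigma,c)$ contains points $x_1,\dots,x_b$ with
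$$\rho(y,x_1)\ge r,\qquad \rho(y,x_l)\ge2\rho(y,x_{l-1})\quad(1<l\le b).\tag{1.1}$$
Then every continuous map from a sphere of dimension less than $N$ into $\Omega(\sigma,c)\cap B(y,r)$ extends to a continuous map from the disk into $\Omega(\sigma,Kc)\cap B(y,Kr)$.

For $b=0$ the extension is always required. Positive $b$ allows for isolated clusters of cheap points.

**Theorem 1.2.** *In a metric space with doubling constant $D$, every $(K,b)$-tame family is chaseable, with a ratio depending only on $D$, $K$, and $b$.*

The hypothesis involves no linear structure, geodesics, or averaging, and a bi-Lipschitz change of metric affects only its constants. It may be compared with topological Helly theorems such as [10], where topological conditions on intersections replace convexity.

One way to verify tameness is through an *interpolation* with constant $L\ge1$. By this we mean a continuous map $m\colon S\times S\times[0,1]\to S$ with $m(x,y,0)=x$, $m(x,y,1)=y$, $m(x,x,s)=x$, and
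$$\rho\big(m(x,y,s),m(x',y',s)\big)\le L\big(\rho(x,x')+\rho(y,y')\big).$$
A set $F$ is *stable* if $m(F\times F\times[0,1])\subset F$.

**Corollary 1.3.** *Let $S$ be a doubling space with an interpolation, and fix $n\ge1$ and $0<\eta\le1$. Consider all unions of at most $n$ nonempty closed stable sets $F_i$ satisfying $\rho(F_i,F_j)\ge\eta\operatorname{diam}F_i$ for $i\ne j$. This family is chaseable.*

Linear interpolation gives convex bodies and sets of $n$ points in $\mathbf R^d$. We also construct an interpolation on configurations of $k$ unlabeled points of $\mathbf R^d$ under which every $k$-server request is stable. In this sense $k$-server requests are convex sets. For one natural class of families we obtain a complete answer.

**Theorem 1.4.** *Let $\mathscr F$ be a translation-invariant family of nonempty compact sets in a finite-dimensional normed space. Suppose it contains the singletons and is closed under nonempty intersections and closed $r$-neighborhoods. Then $\mathscr F$ is chaseable if and only if all its members are connected.*

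We make no claim of computational efficiency, and for the classical problems our ratios are far worse than the known ones.

Here is a rough description of the algorithm. The player keeps a position $y$ and a scale $r$. Suppose the cheap starting points contain a $q$-dimensional piece with boundary $\zeta$. The player tries to stay at a point through which every cheap filling of $\zeta$ must pass. While a $(q+1)$-dimensional piece is cheap near $y$, he uses the strategy for dimension $q+1$. When none remains, he halves $r$ if there is such a point nearby, and enlarges $r$ otherwise. The enlargements are charged to finitely many off-line paths.

Induction on dimension with an adaptive scale was used by Bubeck, Lee, Li, and Sellke [5], with affine subspaces in place of cycles. Induction on the number of distant cheap solutions, which handles $b>0$, comes from Fiat et al. [8] and Sitters and Stougie [18].

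In Section 2 we analyze the changes of scale and reduce to the case where $b$ distant cheap solutions exist. In Section 3 we solve that case. In Section 4 we derive the consequences and discuss the limits of the criterion.

## 2. Chasing with Anchors

Throughout Sections 2 and 3 the family is $(K,b)$-tame, and constants may depend on $D,K,b$. We embed $S$ isometrically in a normed space $V$ and write $|x-y|$ for distance. Paths remain in $S$, but balls are taken in $V$.

### 2.1. *Promises*

We use the following consequences of the triangle inequality without comment:

- If $\sigma'$ is a subsequence of $\sigma$, then $\Omega(\sigma,c)\subset\Omega(\sigma',c)$.
- If $x\in\Omega(\sigma,c)$ and $g$ occurs in $\sigma$, then $g(x)\le c$.
- A point of $S$ within $e$ of a point of $\Omega(\sigma,c)$ lies in $\Omega(\sigma,c+e)$.

Points $x_1,\dots,x_a$ are *anchors at $y$ with slack $\gamma$* if, with $x_0=y$,
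$$|x_l-y|\ge2|x_{l-1}-y|+\gamma\qquad(1\le l\le a).$$
If $y$ and the anchors each move by at most $e$, the slack drops by at most $6e$. For $0\le a\le b$ consider the following statement.

**P($a$).** *There is a constant $M\ge1$ such that, for all $y\in S$ and $r>0$, some on-line strategy starting at $y$ pays at most $Mr$ on every $\sigma$ satisfying this promise: $\Omega(\sigma,r/M)$ meets $B(y,r)$ and contains $a$ anchors at $y$ with slack $Mr$.*

The promise is inherited by subsequences. When such a strategy is used as a subroutine, it *refuses* the first request that makes its promise false, and stops without serving it.

**Lemma 2.1.** *P(0) implies that the family is chaseable with ratio $8M^2$.*

*Proof.* Let $w$ be the infimal off-line cost from $p_0$ of the requests seen so far. While $w=0$, stay at $p_0$, which is free. While $2^{i-1}\le w<2^i$, follow the strategy for $y=p_0$ and $r=M2^i$, simulated from the first request. Joining it from $p_0$, following it, and returning to $p_0$ costs at most $2M^22^i$. Sum over $i$. □

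### 2.2. *The Tracker*

Both of our inductions use the same procedure, which we call the *tracker*. It has two ingredients, specified in each application. The first is a subroutine which, given $(y,r)$, starts at $y$ and pays $O(r)$ before refusing a request. The second is a notion of an *$(I,r)$-cut*, which is a point of $S$ having some property relative to a request sequence $I$ and a scale $r$.

Phase $j\ge1$ starts in a state $(y_j,r_j)$. The player runs the subroutine until it refuses a request $g$. He then returns to $y_j$ and serves $g$ there, paying $G_j=g(y_j)$. Let $I_j$ consist of the requests of the phase, including $g$. The state is updated in one of two ways.

- *Contraction.* If $G_j\le4r_j$ and there is an $(I_j,r_j)$-cut within $3r_j$ of $y_j$, move to such a point $y_{j+1}$ and put $r_{j+1}=r_j/2$.
- *Expansion.* Otherwise put $y_{j+1}=y_j$ and $r_{j+1}=\max(2r_j,G_j/2)$.

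Each completed phase serves at least one request and costs $O(\max(r_j,r_{j+1}))$. An unfinished phase costs $O(r_j)$. We regard the choice of the initial state as a contraction numbered 0, with $r_0=2r_1$.

In the analysis we fix a constant $c>0$ and finitely many off-line paths, the *witnesses*, of total cost at most $cr_0$. Let $\tau_j$ be their total cost during phase $j\ge1$, and put $\tau_0=cr_0$. Phase $j$ is *clean* if $\tau_j\le cr_j$. A pair $i<j$ is *bad* if $i$ is a clean contraction, $j$ is an expansion, and $h=r_{j+1}/2$ satisfies
$$h\ge r_i/2,\qquad |y_j-y_{i+1}|\le h,\qquad \tau_i+\dots+\tau_j\le ch.\tag{2.1}$$

**Lemma 2.2.** *If phases $0,\dots,n$ contain no bad pair, then*
$$\sum_{j=1}^n\max(r_j,r_{j+1})\le57r_0.$$

*Proof.* Divide the phases into blocks, starting a block at each clean contraction. Consider a block that starts at $i$, and let $\tau$ be the sum of its $\tau_j$. Let $U$ be the sum of $r_j$ over its other contractions. These are not clean, so $U\le\tau/c$.

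For an expansion $j$ in the block, one of the inequalities (2.1) fails.

- If the first fails, then $r_j<r_{i+1}$. Some contraction after $i$ therefore began at a scale at least $r_{i+1}=r_i/2$, and $h<U$.
- If the second fails, then $h<3U$.
- If the third fails, then $h<\tau/c$.

In all cases $r_{j+1}\le6\tau/c$. The increases of $r$ in the block add up to at most the value after its last expansion plus $U/2$, hence to at most $7\tau/c$.

Over all blocks, the increases total at most $14r_0$, and so the decreases total at most $r_1+14r_0$. Finally, $\max(r_j,r_{j+1})\le2|r_{j+1}-r_j|$. □

### 2.3. *Removing an Anchor*

**Lemma 2.3.** *For $0\le a<b$, P($a+1$) implies P($a$).*

*Proof.* Let $M_0$ be the constant of P($a+1$). Choose units so that the ball in P($a$) is $B(o,1)$, and put $c=1/(32M_0^2)$. Run the tracker with $y_1=o$ and $r_0=8$.

In state $(y,r)$, put $r'=r/(32M_0)$. Cover $S\cap B(y,2r)$ by boundedly many balls $B(z,r')$ centered in that set. The subroutine runs the strategies of P($a+1$) for these balls in turn, passing each refused request to the next strategy. It refuses when the last one does, and it costs $O(r)$. A point $y'$ is an $(I,r)$-cut if
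$$\Omega(I,cr)\cap B(o,2)\subset B(y',r/8).$$

The promise supplies $a+1$ witnesses: a main one starting in $B(o,1)$, and one from each anchor. Take $M\ge29$ with $(a+1)/M\le cr_0$.

Suppose $i<j$ is bad. Let $x$ be the position of the main witness at the start of phase $i$, or its initial position if $i=0$. Then $x\in B(o,2)$ and $|x-y_{i+1}|\le r_i/8$. By (2.1), $x\in\Omega(I_j,ch)$ and $|x-y_j|\le2h$. Thus $G_j<4h$, which forces $h=r_j$.

Since phase $j$ is an expansion, $x$ is not a cut. So there is $x'\in\Omega(I_j,cr_j)\cap B(o,2)$ with $|x'-x|>r_j/8=4M_0r'$. In particular $M_0r'\le1$. Let $B(z,r')$ be a covering ball containing $x$. Then
$$|z-o|\le3,\qquad M_0r'\le|x'-z|\le5.$$
At the start of phase $j$, the other witnesses occupy anchors at $z$ with slack at least $M-18\ge11$. Putting $x'$ first gives $a+1$ anchors at $z$ with slack $M_0r'$, all in $\Omega(I_j,r'/M_0)$. The strategy for $B(z,r')$ therefore could not have refused.

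Hence there is no bad pair. By Lemma 2.2 the total cost is bounded independently of $M$, and we take $M$ larger than this bound. □

It remains to prove P($b$).

## 3. Chasing Pieces

### 3.1. *Preliminaries*

We use singular chains in $V$ with coefficients in $\mathbf Z/2$. The complex is augmented: the boundary of a point is the nonzero $(-1)$-chain, whose support is empty. Thus every cycle bounds in $V$. Containments and distances involving a chain refer to its support. We write $N_\delta(X)$ for the open $\delta$-neighborhood of $X$ in $V$.

We need two standard facts. First, a continuous map $p\colon V\to V$ has a *prism* operator $\Pi$, with
$$\partial\Pi T+\Pi\partial T=T+pT.$$
The chain $\Pi T$ lies on the segments $[x,p(x)]$, for $x$ in the support of $T$. Second:

(MV) *Let $T_1,T_2$ be chains in open sets $U_1,U_2$, and suppose that $T_1+T_2$ bounds in $U_1\cup U_2$. Then $T_1+\partial\Sigma_1$ lies in $U_1\cap U_2$ for some chain $\Sigma_1$ in $U_1$.*

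Indeed, sums of chains in $U_1$ and $U_2$ compute the homology of the union [11, Proposition 2.21]. So $T_1+T_2=\partial\Sigma_1+\partial\Sigma_2$ with $\Sigma_i$ in $U_i$, and $T_1+\partial\Sigma_1=T_2+\partial\Sigma_2$.

Put $\Lambda=24(2K)^N$. For nonempty $A\subset A'\subset S$, write $A\prec A'$ if for every $\delta>0$ there is a continuous $p\colon V\to A'$ with
$$|p(x)-x|\le\Lambda\big(\operatorname{dist}(x,A)+\delta\big).\tag{3.1}$$
Fix $o\in S$, and for $l=0,1,2$ put
$$\Omega_l(\sigma,c)=\Omega(\sigma,\Lambda^lc)\cap B(o,10\Lambda^l).$$
The next lemma is our only use of tameness. Its proof is the usual extension over the nerve of a Whitney cover; compare [14].

**Lemma 3.1.** *If $\Omega_0(\sigma,c)$ is nonempty and $\Omega(\sigma,c)$ contains $b$ anchors at $o$ with slack $3\Lambda^2$, then*
$$\Omega_0(\sigma,c)\prec\Omega_1(\sigma,c)\prec\Omega_2(\sigma,c).$$

*Proof.* Let $A=\Omega_l(\sigma,c)$ with $l\in\{0,1\}$, and let $\varphi(x)=\operatorname{dist}(x,A)+\delta$. For each integer $i$ take a maximal $2^i$-separated set $Z_i\subset A$; it is finite. The sets
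$$U_{i,z}=\{x:\ 2^{i-1}<\varphi(x)<2^{i+1},\ |x-z|<2^{i+2}\},\qquad z\in Z_i,$$
form a locally finite open cover of $V$. A point lies in these sets for at most two values of $i$, and for each of them at most $D^5$ values of $z$. So the nerve has dimension less than $N$. A partition of unity maps $V$ to the nerve. Note that $|x-z|<8\varphi(x)$ on $U_{i,z}$.

Map the vertex $(i,z)$ to $z$, and extend over the skeleta of the nerve by tameness. Inductively, a $j$-simplex whose vertices map to a set $Z$ is sent into $\Omega(\sigma,K^j\Lambda^lc)$, within $(2K)^j\operatorname{diam}Z$ of each point of $Z$. (Use a constant map if $Z$ is a single point.) The balls to which tameness is applied have centers in $B(o,10\Lambda)$ and radii at most $\Lambda^2$, so the anchors supply (1.1).

The composite map $p$ takes values in $\Omega_{l+1}(\sigma,c)$, and
$$|p(x)-x|\le\big(8+16(2K)^N\big)\varphi(x)\le\Lambda\varphi(x).\qquad\square$$

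The following is a quantitative form of Alexandroff's description of dimension by local obstructions [1].

**Definition 3.2.** A *$q$-piece of margin $\mu>0$* is a pair $(T,W)$, where $T$ is a $q$-chain in $S$ and $W\subset V$ is closed, such that $\partial T$ avoids $N_\mu(W)$ and does not bound in $N_\mu(T)\setminus W$. A set *contains* the piece if it contains $T$. The piece is *located in* any set containing $W$.

The chain $T$ necessarily meets $W$. A piece of margin $\mu$ also has every smaller margin. A point $x\in S$, with $W=B(x,\mu)$, is a 0-piece of margin $\mu$.

**Lemma 3.3.**

1. *There are no $q$-pieces for $q>N$.*
2. *Given a piece $(T,W)$ of margin $\mu$, there is a piece $(T',W)$ of the same dimension and margin, supported in the intersection of $N_{2\mu}(W)$ with the support of $T$.*

*Proof.* For (1), we may assume $\partial T\ne0$. Use the cover above with $A$ the support of $\partial T$, but map its nerve to $V$ linearly. The image of $\partial T$ in the nerve lies in the subcomplex generated by the simplices arising at points of $A$. It bounds there, because $q-1\ge N$. Mapping back to $V$ and adding a prism shows that $\partial T$ bounds within $8\delta$ of itself. For small $\delta$ this contradicts the definition of a piece.

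For (2), subdivide $T$ into simplices of diameter less than $\mu$. This changes $\partial T$ by a boundary within its own support. Let $T'$ consist of the simplices meeting $N_\mu(W)$. The other simplices avoid $N_\mu(W)$, hence so does $\partial T'$. Adding them to a filling of $\partial T'$ in $N_\mu(T')\setminus W$ would show that $\partial T$ bounds in $N_\mu(T)\setminus W$. □

### 3.2. *Cut Points*

For $y\in V$, $s>0$, and $A\subset S$, define
$$\mathscr C(y,s,A)=\{x\in V:\ |x-y|>s+\Lambda\operatorname{dist}(x,A)\}.$$
This set contains $A\setminus B(y,s)$ and widens linearly with the distance from $y$. If a cycle does not bound in it, then every filling near $A$ passes near $y$, in a sense that is robust at all scales above $s$.

**Proposition 3.4.** *For every $0<s\le1/10$ there is $\varepsilon=\varepsilon(s)\in(0,1)$ with the following property. Let $A\prec A'\prec A''$, $y\in V$, and $R>0$. Suppose that*

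- *$A$ contains a $q$-piece $(T,W)$ of margin $10sR$ located in $B(y,R)$, and*
- *$A''$ contains no $(q+1)$-piece of margin $\varepsilon R$ located in $B(y,2R)$.*

*Then there is a point $y'$ on $T$, within $sR$ of $W$, such that $\partial T$ does not bound in $\mathscr C(y',2sR,A)$.*

*Proof.* Take $R=1$. The second assumption is used in the following form.

(F) *Let $\delta\ge\varepsilon$, let $\Sigma$ be a $(q+1)$-chain in $N_\delta(A')$, and let $X\subset B(y,2)$ be a closed set at distance at least $3\Lambda\delta$ from $\partial\Sigma$. Then $\partial\Sigma$ bounds in $N_{3\Lambda\delta}(\Sigma)\setminus X$.*

To prove (F), take $p\colon V\to A''$ moving the points of $\Sigma$ by less than $2\Lambda\delta$. The boundary of $p\Sigma$ avoids $N_\varepsilon(X)$. Since $(p\Sigma,X)$ is not a piece of margin $\varepsilon$, this boundary bounds in $N_\varepsilon(p\Sigma)\setminus X$. Add the prism $\Pi\partial\Sigma$.

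Let $z_1,\dots,z_n$ be a maximal $(s/4)$-separated set of points of $T$ in $N_{s/4}(W)$. Doubling gives $n\le n_0(s)$. Put
$$\delta=\frac{s}{4(4\Lambda)^{n_0}},\qquad \varepsilon=\frac{\delta}{3\Lambda}.$$
Say that $T$ can be *pushed off $X$ within $e$* if $T+\partial\Sigma$ avoids $X$ for some chain $\Sigma$ in $N_e(T)$.

*Step 1. For some $i$, $T$ cannot be pushed off $B(z_i,s)$ within $\delta$.*

Suppose otherwise, and put $\delta_i=(4\Lambda)^{i-1}\delta$. We show by induction that $T$ can be pushed off $\bigcup_{l\le i}B(z_l,s-\delta_i)$ within $\delta_i$. This is clear for $i=1$.

Let $T_1=T+\partial\Sigma_1$ be the chain obtained for $i$. Let $T_2=T+\partial\Sigma_2$ avoid $B(z_{i+1},s)$, with $\Sigma_2$ in $N_\delta(T)$. Put
$$X_1=\bigcup_{l\le i}B(z_l,s-\delta_{i+1}),\qquad X_2=B(z_{i+1},s-\delta_{i+1}).$$
Both $T_1$ and $T_2$ are at distance at least $\delta_{i+1}-\delta_i\ge3\Lambda\delta_i$ from $X_1\cap X_2$. By (F), applied to $\Sigma_1+\Sigma_2$, their sum bounds in $N_{\delta_{i+1}}(T)\setminus(X_1\cap X_2)$. By (MV), $T$ can be pushed off $X_1\cup X_2$ within $\delta_{i+1}$.

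The balls $B(z_l,s/2)$ cover $W\cap N_{s/4}(T)$. So the case $i=n$ gives a filling of $\partial T$ in $N_{s/4}(T)\setminus W$, a contradiction. Let $y'$ be a point $z_i$ supplied by this step.

*Step 2. There is no chain $\Sigma$ in $N_\varepsilon(A')$ for which $T'=T+\partial\Sigma$ avoids $B(y',s+\delta)$.*

Otherwise put $X=B(y',s)\setminus N_\delta(T)$. Both $T$ and $T'$ are at distance at least $\delta=3\Lambda\varepsilon$ from $X$. By (F), their sum bounds in
$$V\setminus X=N_\delta(T)\cup\big(V\setminus B(y',s)\big).$$
Then (MV) pushes $T$ off $B(y',s)$ within $\delta$, contrary to the choice of $y'$.

*Step 3.* Suppose that $\partial T=\partial T''$ with $T''$ in $\mathscr C(y',2s,A)$. Write $T+T''=\partial\Sigma_0$ in $V$. Choose $p\colon V\to A'$ with
$$|p(x)-x|<\Lambda\operatorname{dist}(x,A)+\varepsilon.$$
The chain $\Sigma=p\Sigma_0+\Pi T$ lies in $N_\varepsilon(A')$, and
$$T+\partial\Sigma=pT''+\Pi\partial T.$$
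The first term on the right is at distance at least $2s-\varepsilon$ from $y'$, by the definition of $\mathscr C$. The second is at distance at least $9s-\varepsilon$. This contradicts Step 2. □

### 3.3. *Algorithm and Analysis*

We prove the following statement by downward induction on $q$.

**Q($q$).** *For every $0<\mu\le1$ there is $M\ge1$ such that, for all $y\in S$ and $r>0$, some on-line strategy starting at $y$ pays at most $Mr$ on every $\sigma$ satisfying this promise: $\Omega(\sigma,r/M)$ contains a $q$-piece of margin $\mu r$ located in $B(y,r)$, and $b$ anchors at $y$ with slack $Mr$.*

**Proposition 3.5.** *For $q\ge0$, Q($q+1$) implies Q($q$).*

*Proof.* Choose units so that the given ball is $B(o,1)$. Put
$$r_0=10^{-5}\mu,\qquad s=\frac{r_0}{40\Lambda},\qquad \varepsilon=\varepsilon(s),\qquad \lambda=\frac{\mu}{100\Lambda^2}.$$
Let $M_0$ be the constant of Q($q+1$) for relative margin $\varepsilon/2$. Denote its strategy for $B(y,r)$ by $\mathscr A(y,r)$. Put
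$$u=\frac1{4\Lambda^2M_0},\qquad c=\frac{u}{7\Lambda}.$$
Cover $S\cap B(o,3)$ by a bounded number $n$ of subsets of diameter at most $\lambda$, called *cells*. Take $M$ so large that
$$\frac{n+b}{M}\le cr_0,\qquad \frac1M\le\lambda,\qquad M\ge3\Lambda^2+4M_0+18.$$
We will bound the cost independently of $M$, and can then enlarge $M$ to exceed that bound.

*The algorithm.* First run $\mathscr A(o,2)$ until it refuses. The remaining requests are served in rounds.

At the start of a round, let $I_0$ be all the requests seen so far, including the one not yet served. By the promise and Lemma 3.3, $\Omega(I_0,1/M)\cap B(o,3)$ contains a $q$-piece $(T^*,W^*)$ of margin $\mu$ located in $B(o,1)$. Put $\zeta=\partial T^*$. During this round, a point $y'\in S$ is an $(I,r)$-cut if
$$\zeta\text{ does not bound in }\mathscr C\big(y',\,r/8,\,\Omega_0(I,ur)\big).$$

The anchors required by $\mathscr A(o,2)$ exist. Its refusal therefore shows that $\Omega(I_0,2/M_0)$ contains no $(q+1)$-piece of margin $\varepsilon$ located in $B(o,2)$. This set contains $\Omega_2(I_0,ur_0)$. Lemma 3.1 and Proposition 3.4, with $R=1$, give an $(I_0,r_0)$-cut $y_1$ within $s$ of $W^*$.

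Move to $y_1$ and run the tracker from $(y_1,r_0/2)$, using the subroutine $\mathscr A(y,4r)$ in state $(y,r)$. End the round, before serving the current request, as soon as a cell that met $\Omega(I_0,1/M)$ fails to meet $\Omega(\sigma,1/M)$. Here $\sigma$ is the whole sequence seen so far. These sets decrease, so there are at most $n$ rounds. It suffices to bound the cost of the tracker in one round, since this also bounds the travel to the next round.

*The witnesses.* Let $\sigma$ be the sequence from the very first request to the last one served in the round. Choose a path of cost at most $1/M$ on $\sigma$ from each cell that met $\Omega(I_0,1/M)$, and from each of $b$ promised anchors. Their total cost is at most $cr_0$. At all times:

- Every point of $T^*$ is within $2\lambda$ of a witness in $B(o,4)$.
- The last $b$ witnesses occupy anchors, with slack at least $M-18$, at every point of $B(o,3)$.

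By Lemma 2.2, it remains to show that there is no bad pair.

Suppose $i<j$ is bad, with $j$ minimal. Lemma 2.2 applies to the earlier phases. Thus $r_1,\dots,r_j\le57r_0$, and $y_1,\dots,y_j$ are within $171r_0$ of one another. Put
$$h=\min(r_{j+1}/2,\ 1000r_0).$$
Then $h\le\mu/100$, and (2.1) still holds. Let $J$ be the sequence from the first request of $I_i$ to the last request of $I_j$. The witnesses pay at most $cr_i$ on $I_i$ and at most $ch$ on $J$. This includes the case $i=0$, since $\tau_0$ bounds their entire cost.

*A filling for two scales.* We need a filling of $\zeta$ that is cheap on $J$ and lies near points that are much cheaper on $I_i$. Let $e=\lceil h/r_i\rceil$, and let $\sigma'$ consist of $e$ copies of $I_i$ followed by $J$.

From its position at the start of $I_i$, a witness can serve $\sigma'$ by returning to that position after each copy. This costs at most
$$2ecr_i+ch\le2c(h+r_i)+ch\le7ch.$$
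Apply Lemma 3.1 to $\Omega_0(\sigma',7ch)$, with $\delta=\lambda$ in (3.1). We obtain a map $p$ that moves the points of $T^*$ by at most $3\Lambda\lambda$. The chain $T=pT^*$ lies in $\Omega(\sigma',uh)\cap B(o,4)$. Put
$$A_i=\Omega_0(I_i,ur_i),\qquad A_j=\Omega_0(I_j,uh).$$
Then
$$T\text{ lies in }A_j,\quad\text{and every point of $T$ is within $uh$ of }A_i.\tag{3.2}$$
The first assertion holds because $I_j$ is a subsequence of $\sigma'$. For the second, a path of cost at most $uh$ on $\sigma'$ pays at most $uh/e\le ur_i$ on some copy of $I_i$, and begins that copy within $uh$ of its starting point.

The prism $\Pi\zeta$ joins $\zeta$ to $\partial T$. Its points are within $3\Lambda\lambda$ of $\zeta$. They are therefore within $4\Lambda\lambda$ of both $A_i$ and $A_j$, since both sets contain the nearby witness positions. Every point $y'$ within $400r_0$ of $y_1$ is at distance at least $\mu/2$ from $\zeta$. Since $4\Lambda^2\lambda=\mu/25$, for every such $y'$
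$$\Pi\zeta\text{ lies in both }\mathscr C(y',r_i/8,A_i)\text{ and }\mathscr C(y',h/8,A_j).\tag{3.3}$$

*The filling is a piece at scale $h$.* The point $y_{i+1}$ is an $(I_i,r_i)$-cut. By (3.3), $\partial T$ does not bound in $\mathscr C(y_{i+1},r_i/8,A_i)$.

This set contains $N_{h/(2\Lambda)}(T)\setminus B(y_j,2h)$. Indeed, for $x$ in the latter, (2.1) and (3.2) give
$$\frac{r_i}8+\Lambda\operatorname{dist}(x,A_i)\le\frac h4+\frac h2+\Lambda uh\le h<|x-y_{i+1}|.$$
Also, $\partial T$ is at distance at least $\mu/4$ from $B(y_j,2h)$. Hence $(T,B(y_j,2h))$ is a $q$-piece of margin $h/(2\Lambda)$ contained in $A_j$.

In particular $A_j$ meets $B(y_j,2h)$, so
$$G_j\le2h+uh<4h\le2r_{j+1}.$$
The expansion rule now forces $r_{j+1}=2r_j$. Thus $h=r_j$ and $G_j<4r_j$.

*The contradiction.* The subroutine $\mathscr A(y_j,4h)$ refused in phase $j$, although the witnesses supplied its anchors. So $\Omega(I_j,4h/M_0)$ contains no $(q+1)$-piece of margin $2\varepsilon h$ located in $B(y_j,4h)$. Neither does its subset $\Omega_2(I_j,uh)$.

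Apply Lemma 3.1 and Proposition 3.4, with $A=A_j$ and $R=2h$. The required margin is available because $20sh\le h/(2\Lambda)$. We obtain $y'\in S$ within $3h$ of $y_j$ such that $\partial T$ does not bound in $\mathscr C(y',4sh,A_j)$.

Since $4s\le1/8$, it follows from (3.3) that $\zeta$ does not bound in $\mathscr C(y',h/8,A_j)$. Thus $y'$ is an $(I_j,r_j)$-cut within $3r_j$ of $y_j$. Phase $j$ should therefore have been a contraction, a contradiction. □

*Proof of Theorem 1.2.* By Lemma 3.3, the promise of Q($N+1$) never holds, so that statement is true. Proposition 3.5 gives Q(0). A point of $S\cap B(y,r)$ yields a 0-piece of margin $r$ located in $B(y,2r)$, so Q(0) implies P($b$). Now apply Lemmas 2.3 and 2.1. All constants depend only on $D,K,b$. □

## 4. General Remarks and Consequences

### 4.1. *Interpolations and Unions*

**Proposition 4.1.** *Let a doubling space $S$ have an interpolation $m$ with constant $L$. The requests satisfying*
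$$g(m(x,y,s))\le L\big(g(x)+g(y)\big)\quad\text{for all }x,y,s$$
*form a $(3L,0)$-tame family. It contains all nonempty closed stable sets.*

*Proof.* Interpolating two paths of cost at most $c$, with a fixed $s$, gives a path of cost at most $2Lc$. If $f$ maps a sphere into $\Omega(\sigma,c)\cap B(y,r)$ and $z$ is one of its values, then $m(f(\cdot),z,s)$ contracts it within $\Omega(\sigma,2Lc)\cap B(y,3Lr)$. For a stable set $F$, compare $m(x,y,s)$ with $m(x',y',s)\in F$, and take the infimum over $x',y'\in F$. □

The interpolation need not follow geodesics. When it follows constant-speed geodesics, as in a doubling CAT(0) space, the family includes all closed convex sets and all the generalized convex sets of [9].

*Proof of Corollary 1.3.* We show $(5L,b)$-tameness for any $b>n(1+\log_2(9/\eta))$, using the same contraction. If $r\le c$, it stays within $2Lc$ of $z$, hence in $\Omega(\sigma,5Lc)$.

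Let $r>c$. We claim that at most one part of each request meets $B(y,4r)$. Otherwise every part $F_i$ of that request satisfies
$$\operatorname{diam}F_i\le\big(\rho(y,F_i)+4r\big)/\eta.$$
Each point $x_l$ of (1.1) is within $r$ of some part. If $x_l$ and $x_{l'}$ are within $r$ of the same part, the inequality gives $\rho(y,x_{l'})\le(9/\eta)\rho(y,x_l)$. Each part thus accounts for at most $1+\log_2(9/\eta)$ of the points, contrary to the choice of $b$.

A path of cost at most $c$ starting in $B(y,r)$ stays in $B(y,2r)$, within $r$ of each request. Its distance to the request is therefore its distance to the unique nearby part. The proof of Proposition 4.1 now applies. □

The separation assumption cannot be dropped, by the example of two intervals in [6].

### 4.2. *The $k$-Server Problem*

Let $S$ be the space of multisets of $k$ points in Euclidean $\mathbf R^d$, with the minimum-cost matching metric. It is doubling, being the quotient of a finite-dimensional normed space by a finite group of isometries. A $k$-server request is the set of configurations containing a given point.

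**Proposition 4.2.** *This space has an interpolation, with constant depending only on $k$, under which every $k$-server request is stable.*

*Proof.* Label the points of two configurations $A,B$ as particles $x_1,\dots,x_{2k}$. Let them follow the gradient flow of the convex function $\sum_{i<j}|x_i-x_j|$. Kovalev [13] used this flow to construct Lipschitz retractions of spaces of finite subsets. The subgradient flow of a finite convex function exists for all time, is unique, and is nonexpansive [4].

For almost all $t$ we have $\dot x_i=-\sum_{l\ne i}v_{il}$, where $v_{il}=-v_{li}$ is a subgradient of the norm at $x_i-x_l$. Speeds are thus at most $2k$. By monotonicity of subgradients, the other particles never push $x_i$ and $x_j$ apart. So $|x_i-x_j|$ decreases at rate at least 2 until it vanishes, at a time $t_{ij}$, and then stays zero. Together with nonexpansiveness, this shows that $t_{ij}$ is a Lipschitz function of the initial positions.

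Choose a matching $\pi$ of the $A$-particles to the $B$-particles that minimizes $\sum_i t_{i\pi(i)}$. Let $A(t)$ be the multiset of positions
$$x_i\big(\min(t,t_{i\pi(i)})\big)$$
of the $A$-particles, and define $B(t)$ likewise. In words, each server follows its particle until it meets its partner, and then stops.

These multisets do not depend on the choice of $\pi$. At time $t$, a cluster of $\alpha$ coincident $A$-particles and $\beta$ $B$-particles contains at most $\min(\alpha,\beta)$ matched pairs. Matching particles as early as possible attains all these bounds at once. Since $\sum_i t_{i\pi(i)}$ is the time integral of the number of pairs that have not met, every minimizing matching attains them. They determine how many servers stop at each collision and how many go on.

For fixed $\pi$, the formulas are Lipschitz in $t$ and the initial positions. The sets on which the various $\pi$ are minimizing form a finite closed cover of $(\mathbf R^d)^{2k}$. Restricting to line segments shows that $A(t)$ and $B(t)$ are Lipschitz on the whole space. They are also independent of the labeling.

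They agree at $t_*=\max t_{ij}$. Put
$$m(A,B,s)=\begin{cases}A(2st_*)&s\le1/2,\\ B((2-2s)t_*)&s\ge1/2.\end{cases}$$
Points common to $A$ and $B$, counted with multiplicity, stop at time zero. Hence $m(A,A,s)=A$, and every request is stable. □

### 4.3. *Intersections and Connected Sets*

When a family is closed under intersections and can be thickened, connectedness alone suffices.

**Theorem 4.3.** *Let $\mathscr F$ be a family of nonempty compact connected sets in a doubling space, containing the singletons and closed under nonempty intersections. Suppose there is $L\ge1$ such that, for all $F\in\mathscr F$ and $r>0$, some member lies between the closed $r$- and $Lr$-neighborhoods of $F$. Then $\mathscr F$ is $(L(N+2),0)$-tame, and hence chaseable.*

*Proof.* Let the *hull* $\langle X\rangle$ of a nonempty bounded set be the smallest member containing it. If $X$ is within $r$ of a member $F$, then $\langle X\rangle$ is within $Lr$ of $F$. In particular $\operatorname{diam}\langle X\rangle\le2L\operatorname{diam}X$.

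We first show, by induction on $j\ge0$, that every continuous map $f$ from a $j$-sphere to a member $F$ extends over the disk. We use successive approximation, as in Michael's selection theorem [15]. By induction, a map on the boundary of a cell of dimension at most $j$ extends into the hull of its image.

Fix $\delta>0$. Since $F$ is compact and connected, it contains a $\delta$-dense sequence $a_1,\dots,a_n$ with steps at most $\delta$. Put $F_i=\langle\{a_1,\dots,a_i\}\rangle$ and $F_{n+1}=F$. Each $F_{i+1}$ is within $L\delta$ of $F_i$.

Starting with $f_{n+1}=f$, construct maps $f_i$ into $F_i$ as follows. Triangulate the sphere so that $f_{i+1}$ varies by less than $\delta$ on each simplex. Move the images of the vertices to nearest points of $F_i$, and extend over the simplices within hulls. Place the maps $f_i$ on concentric spheres. In each shell, extend within hulls over the cells $\Delta\times[0,1]$, for the simplices $\Delta$ of dimension less than $j$. The innermost map $f_1$ is constant.

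The disk is now divided into finitely many $(j+1)$-cells. The map is defined on their boundaries, each of which has an image of diameter at most $C(j,L)\delta$. Repeat the construction inside each cell, with the hull of its boundary image in place of $F$, and continue with $\delta\to0$. Along nested cells the hulls decrease to a point, and cells of one generation that meet have intersecting hulls. The limit is therefore a well-defined continuous extension.

To prove tameness, let $Z$ be a set of at most $N+1$ points of $\Omega(\sigma,c)$. Let them follow paths of cost at most $c$, occupying the set $Z_t$ at time $t$. A point of $\langle Z\rangle$ can follow nearest points of the hulls $\langle Z_t\rangle$. Its steps, and its distances to the requests, are at most $L$ times the largest corresponding quantities for these paths. Thus
$$\langle Z\rangle\subset\Omega(\sigma,L(N+1)c).$$

Let $f$ map a sphere of dimension less than $N$ into $\Omega(\sigma,c)\cap B(y,r)$. Triangulate so that it varies by at most $e=\min(c,r)$ on each simplex, and fix one of its values $z$. For a simplex $\Delta$, let $H_\Delta$ be the hull of the closed $e$-neighborhood of the set consisting of $z$ and the images of the vertices of $\Delta$. Send the center of the disk to $z$. Extend over the cone on each $\Delta$, in order of dimension, with values in $H_\Delta$. Every $H_\Delta$ lies in $\Omega(\sigma,L(N+2)c)\cap B(y,2Lr)$. □

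*Proof of Theorem 1.4.* Sufficiency is Theorem 4.3 with $L=1$.

Conversely, suppose a member is the disjoint union of nonempty compact sets $F_1,F_2$. After a translation and a change of units, a closest pair is $-v\in F_1$ and $v\in F_2$, with $|v|=1$. For $0<\delta\le1/4$, let $E_i$ be the closed $(1-\delta)$-neighborhood of $F_i$. These sets are at least $2\delta$ apart.

Let the player be at $y\in B(0,1/2)$. Then $y\in E_1+v$ and $y\in E_2-v$. So for some $t\in[-1,1]$, his distances to $E_1+tv$ and $E_2+tv$ are equal, and hence at least $\delta$. Request
$$\big((E_1\cup E_2)+tv\big)\cap B(0,1/2).$$
He pays at least $\delta$ to enter it. The request contains every point $sv$ with $|s|\le1/2$ and $|s-t|\ge\delta$. An off-line player resting at $sv$, with $s$ uniform in $[-1/2,1/2]$, must make a round trip of length at most $4\delta$ with probability at most $2\delta$. Repetition forces a ratio of at least $1/(8\delta)$, and $\delta$ is arbitrary. □

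### 4.4. *Trajectories, and the Limits of the Criterion*

Tameness does not require an interpolation, even for connected requests. Two parabolas may meet in exactly two points, so no interpolation makes both stable. The next result nevertheless allows the ballistic trajectories that the tennis example of [9] excludes by neglecting gravity, provided their slopes are bounded.

**Proposition 4.4.** *For fixed $d$ and $\nu$, the graphs of 1-Lipschitz polynomial maps $[0,1]\to\mathbf R^d$ of degree at most $\nu$ form a tame, and hence chaseable, family in $[0,1]\times\mathbf R^d$.*

*Proof.* Take $b=7\nu+8$. Since the space is convex, we may assume that $\sigma$ is a nonempty sequence $P_1,P_2,\dots$, that $r>c$, and that $\Omega(\sigma,c)$ meets $B(y,r)$. Measure abscissae from that of $y$.

From (1.1) keep the $\nu+1$ points $x_8,x_{15},\dots,x_b$. Their distances from $y$ start at $128r$ or more and grow by factors of at least 128. Each starts a path of length at most $2c$ through the requested graphs. These points and $y$ are within $2r$ of the graph of $P_1$. So the abscissa of each path stays, in absolute value, between half and twice the corresponding distance.

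At any time, the Lagrange basis polynomials for these $\nu+1$ abscissae are therefore bounded by $2^\nu$ on $[-r,r]$. At each of the abscissae, $|P_t-P_{t-1}|$ is at most twice the step of the corresponding path. Consequently
$$\sum_{t\ge2}|P_t(x)-P_{t-1}(x)|\le2^{\nu+2}(\nu+1)c\qquad(|x|\le r).$$
Take the part of the graph of $P_1$ over $|x|\le r$ and thicken it vertically by $2c$. This set is contractible and contains $\Omega(\sigma,c)\cap B(y,r)$. Using paths of constant abscissa, we see that it lies in $\Omega(\sigma,Kc)\cap B(y,Kr)$ for some $K=K(\nu)$. □

Tameness is not necessary for chaseability. In the generalized 3-server problem on lines, a request $(a_1,a_2,a_3)$ is the union of the three planes $x_i=a_i$ in $\mathbf R^3$. This family is chaseable by a theorem of Bienkowski [3]. The requests $(0,1,0)$ and $(1,0,0)$ intersect in a plane and two parallel lines transverse to it. Far from the plane, the lines cannot be joined locally through cheap starting points, although each line supplies the points of (1.1). So the family is not tame. The number of such parallel sheets is bounded, however, which suggests the following question.

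**Question 4.5.** In a doubling space, is it enough that the inclusions
$$\Omega(\sigma,c)\cap B(y,r)\ \subset\ \Omega(\sigma,Kc)\cap B(y,Kr)$$
have uniformly bounded rank in homology?
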